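# A Logarithmic Law for Surrogate Posteriors: Sharp Lower Bounds for Amortized Bayesian Inversion with Nondegenerate Observables and Small Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** LazyDINO [Cao et al., 2024] amortizes Bayesian inversion by placing a surrogate parameter-to-observable (PtO) map in a Gaussian likelihood. Its accuracy guarantee rests on an upper bound: the data-averaged forward KL error of the posterior is at most $\frac12\mathbb E\|\delta\|^2$, where $\delta$ is the surrogate error in units of the noise. We study how far below this bound the posterior error can fall. We assume that the noiseless observable has a Lebesgue density on $\mathbb R^d$ under the prior, and we allow every measurable surrogate. Our lower bounds have explicit remainders that do not depend on the surrogate and vanish with the noise. In that limit we prove three results. (i) Errors above the noise level, capped at any fixed size, cost at least $\log\|\delta\|-\log d-6$ per unit of prior mass, and the coefficient of $\log\|\delta\|$ is optimal. (ii) Errors truncated at a sufficiently small level cost at least $(1-e^{-1}-\varepsilon)\frac12\|\delta\|^2$, uniformly in the dimension, and $1-e^{-1}$ is optimal. This second lower bound also holds for the reverse KL and Hellinger errors. (iii) For a Gaussian prior and an $H^1$ PtO map with almost surely surjective Jacobian, surrogates with bounded derivative-informed loss asymptotically attain the upper bound. We verify the density assumption for the reaction–diffusion benchmark of LazyDINO.

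**Keywords:** Bayesian inverse problem, surrogate model, amortized inference, posterior stability, lower bound, derivative-informed operator learning

## 1. Introduction

Consider a Bayesian inverse problem (BIP) with parameter $m\in\mathscr M$, prior $\mu$, PtO map $\mathcal G:\mathscr M\to\mathbb R^d$, and data
$$y=\mathcal G(m)+n,\qquad n\sim\mathcal N(0,\Gamma_n).$$
Bayes' rule gives the posterior
$$\mathrm d\mu^y(m)\propto\exp\Big(-\tfrac12\big\|\Gamma_n^{-1/2}(\mathcal G(m)-y)\big\|^2\Big)\,\mathrm d\mu(m).$$
When $\mathcal G$ is expensive and many data sets must be processed, one builds a surrogate $\widetilde{\mathcal G}$ offline. Using it in place of $\mathcal G$ defines a surrogate posterior $\widetilde\mu^y$ for every $y$. An accurate surrogate yields accurate posteriors. We ask how inaccurate the surrogate can be while the posteriors remain accurate.

### 1.1. The error bound behind surrogate-driven lazy maps

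LazyDINO [1] uses a ridge function surrogate, trains it on values and Jacobians [3], and fits a lazy map [2] to $\widetilde\mu^y$. Let $\delta=\Gamma_n^{-1/2}(\mathcal G-\widetilde{\mathcal G})$, and let $\gamma$ and $\widetilde\gamma$ be the data distributions under the two models. When $\mathbb E\|\delta\|^2<\infty$, the chain rule for the KL divergence gives the identity of Cui and Zahm [4]:
$$\mathsf D_{\rm f}:=\mathbb E_{y\sim\gamma}\,\mathcal D_{\rm KL}(\mu^y\|\widetilde\mu^y)=\tfrac12\mathbb E\|\delta\|^2-\mathcal D_{\rm KL}(\gamma\|\widetilde\gamma).\tag{1}$$
Theorem 3.1 of [1] drops the last term. It then bounds $\mathbb E\|\delta\|^2$ by a parameter reduction error, obtained from a Poincaré inequality [5], plus a latent representation error. The surrogate architecture is chosen to minimize the resulting bound.

The dropped term can be as large as the retained one. If the whitened observable lies in a hyperplane, translating it along the normal leaves every posterior unchanged, however large the translation. One may therefore hope that a surrogate trained directly for posterior accuracy could tolerate much larger errors than [1] allows. Deciding this requires a lower bound on $\mathsf D_{\rm f}$ for all surrogates, including discontinuous ones and ones that oscillate on the scale of the noise.

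### 1.2. Lower bounds for arbitrary surrogates

Suppose that $\mathcal G(m)$ has a Lebesgue density and that the noise tends to zero. Our contributions are the following.

**(C1) A logarithmic law for large errors.** For errors of size $a\gg1$, the upper bound is of order $a^2$. The least possible forward KL error is $(1+o(1))\log a$, where $d$ is fixed and the noise tends to zero before $a\to\infty$ (Theorem 3.1 and Proposition 4.1).

**(C2) A sharp constant for small errors.** For uniformly small errors, the dropped term cancels asymptotically at most the fraction $1/e$ of the retained one. This holds in every dimension, and the fraction is attained for every admissible $\mathcal G$ (Theorem 3.2 and Proposition 4.2).

**(C3) No cancellation for derivative-informed surrogates.** Take a Gaussian prior and an $H^1_\mu$ PtO map with almost surely surjective Jacobian. If the derivative-informed loss of [1] stays bounded, the dropped term tends to zero (Theorem 3.4).

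The first two results combine into a two-sided estimate. For every fixed $a\ge1$, uniformly over surrogates,
$$\frac{c}{\log 2d}\,\mathbb E\log\big(1+\|\delta\|^2\wedge a^2\big)-o(1)\ \le\ \mathsf D_{\rm f}\ \le\ \tfrac12\mathbb E\|\delta\|^2,\tag{2}$$
where $c>0$ is an absolute constant.

### 1.3. Related works

#### 1.3.1. Stability of posteriors

Upper bounds on posterior error in terms of model error are classical [6, 7, 8]. The closest lower bounds that we know are those of Cvetković and Lie [9]. They fix the data and bound the distance between two posteriors from below in terms of the misfits and evidences. For example, their Proposition 3.2(ii) treats bounded misfits $\Phi_1,\Phi_2$. It involves the factors $e^{-\|\Phi_i\|_\infty}$ and the difference $\Phi_1-\Phi_2$ recentered by the log ratio of the evidences.

Our main task is to find how much of the surrogate error this recentering can hide. After averaging over the data, we obtain bounds in terms of $\mathcal G-\widetilde{\mathcal G}$ itself. They need no boundedness or continuity, and their constants do not deteriorate as the posterior concentrates.

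#### 1.3.2. Optimizing the posterior error directly

Schneider and Helin [10] choose the mean and covariance of an approximation error model by minimizing an expected posterior KL divergence. We allow arbitrary changes to the PtO map but, as in [1], keep the noise covariance fixed. Our bounds do not cover covariance inflation.

#### 1.3.3. Tools

The proof of (C1) integrates along the rays of a distance function, a device from optimal transport [11]. It also uses the injectivity estimate behind displacement interpolation [12]. The proof of (C2) uses a kernel of negative type [13]. The first step of (C3) is a noise-smoothed version of known results on convergence in variation of induced measures [15], and we prove the version that we need.

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\wedge$ and $\vee$ for minimum and maximum, and $\varphi$ for the standard Gaussian density. Unless stated otherwise, $\mathbb E$ and $\mathbb P$ refer to independent $m\sim\mu$ and $Z\sim\mathcal N(0,I_d)$.

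### 1.5. Outline of the paper

Section 2 fixes the setting, and Section 3 states the bounds. Section 4 gives the extremal surrogates and treats the reaction–diffusion problem. Section 5 concludes. The proofs are in the appendices.

## 2. Surrogate posteriors in whitened coordinates

### 2.1. Nondegenerate Bayesian inverse problems

Let $\mu$ be a Borel probability measure on a Polish space $\mathscr M$. Write $\Gamma_n=\sigma^2\Gamma$ with $\Gamma$ positive definite. Limits $\sigma\to0$ are taken with $\mu$, $\mathcal G$ and $\Gamma$ fixed. The case $\sigma=N^{-1/2}$ describes $N$ independent repetitions of the experiment, a setting proposed for further study in [1].

**Assumption 2.1 (Nondegenerate observable).** The law of $\mathcal G(m)$ under $\mu$ has a Lebesgue density on $\mathbb R^d$.

The lower bounds need only this assumption. For (C3) we use the setting of [1] together with a rank condition.

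**Assumption 2.2 (Surjective Jacobian).** The prior is a centered Gaussian measure on a separable Hilbert space, $\mathcal G\in H^1_\mu$, and the Malliavin derivative $D\mathcal G(m)$ has rank $d$ almost surely.

The Bouleau–Hirsch theorem [14] applies to any $\mathbb R^d$-valued $H^1$ map on a Gaussian space of finite or infinite dimension. It states that the Gaussian measure, restricted to the set where the derivative has rank $d$, has an absolutely continuous image. Hence Assumption 2.2 implies Assumption 2.1.

### 2.2. Error measures

A *surrogate* is any measurable map $\widetilde{\mathcal G}:\mathscr M\to\mathbb R^d$. It may depend on $\sigma$. Put
$$X=\Gamma_n^{-1/2}\mathcal G(m),\qquad \widetilde X=\Gamma_n^{-1/2}\widetilde{\mathcal G}(m),\qquad\delta=X-\widetilde X,\qquad Y=X+Z.$$
From now on the data are whitened, and $\rho,\gamma,\widetilde\gamma$ denote the densities of $X$, $X+Z$ and $\widetilde X+Z$. Besides $\mathsf D_{\rm f}$ we consider
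$$\mathsf D_{\rm r}=\mathbb E_{y\sim\gamma}\,\mathcal D_{\rm KL}(\widetilde\mu^y\|\mu^y),\qquad \mathsf D_{\rm H}=2\,\mathbb E_{y\sim\gamma}\int\Big(\sqrt{\mathrm d\mu^y}-\sqrt{\mathrm d\widetilde\mu^y}\Big)^2 .$$
The factor 2 makes the three errors agree to second order.

### 2.3. Remainder terms

Two numbers measure how much $\rho$ varies on the scale of the noise. For $a\ge1$ and a continuous probability density $q$, let $q_a(x)=\min_{\|v\|\le a}q(x+v)$. Let $\Pi$ be an orthogonal projector on $\mathbb R^d$. Define
$$\omega_a=\inf_q\int(\rho-q_a)_+\,\mathrm dx,\qquad \eta_\Pi^2=\mathbb E_{V\sim\mathcal N(0,2\Pi)}\int\Big(\sqrt{\rho(x+V)}-\sqrt{\rho(x)}\Big)^2\mathrm dx .$$
Neither depends on the surrogate. Appendix A shows that, under Assumption 2.1,
$$\omega_a\to0\ \text{ as } a\sigma\to0,\qquad\eta_\Pi\to0\ \text{ as }\sigma\to0.\tag{3}$$
It also shows that $\eta_\Pi^2\le\frac12\sigma^2\operatorname{Tr}(\Pi J)$ if the law of $\Gamma^{-1/2}\mathcal G(m)$ has a finite Fisher information matrix $J$.

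## 3. Error analysis for arbitrary surrogates

### 3.1. Large errors: the logarithmic law

**Theorem 3.1 (Logarithmic lower bound).** Under Assumption 2.1, for every $\sigma>0$, every surrogate and every $a\ge1$,
$$\mathsf D_{\rm f}\ \ge\ \mathbb E\Big[\Big(\log\Big(1+\frac{\|\delta\|\wedge a}{d}\Big)-6\Big)\mathbf 1_{\{\|\delta\|\ge1\}}\Big]-\omega_a\Big(1+\log\Big(1+\frac ad\Big)\Big).$$

The proof is in Appendix B. The idea is that a large error is cheap only if $\widetilde X$ is close to the nearest plausible surrogate output to $X$. That same output is then nearest to every point of the segment between it and $X$. The surrogate posterior cannot tell these points apart, and the resulting loss is the logarithm of the length of the segment.

Some cap $a$ is necessary. A constant surrogate returns the prior, whatever the value of the constant.

### 3.2. Small errors: the constant $1-1/e$

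For $t>0$, define the truncated error in the directions of $\Pi$ by
$$N_t^2=\mathbb E\big[\|\Pi\delta\|^2\,\big(1\wedge t^2/\|\delta\|^2\big)\big].$$
For $\Pi=I$ this is $\mathbb E[\|\delta\|^2\wedge t^2]$. A smaller $\Pi$ is useful when only some directions of the data are well resolved.

**Theorem 3.2 (Dimension-free quadratic lower bound).** Let Assumption 2.1 hold, and let $\mathsf D$ be any of $\mathsf D_{\rm f},\mathsf D_{\rm r},\mathsf D_{\rm H}$. The following hold for every $\sigma$, every $\Pi$ and every surrogate.

1. If $0<t\le1$, then $N_t\le71\sqrt{\mathsf D}+3t\,\eta_\Pi$.
2. For each $\varepsilon>0$ there are $t_\varepsilon,C_\varepsilon>0$, depending only on $\varepsilon$, such that
$$N_t\le\Big(\sqrt{\tfrac{2}{1-e^{-1}}}+\varepsilon\Big)\sqrt{\mathsf D}+C_\varepsilon\,t\,\eta_\Pi\qquad\text{for }0<t\le t_\varepsilon .$$

The proof is in Appendix C. The number $1/e$ arises as the maximum of the Fourier multiplier $\|\xi\|^2e^{-\|\xi\|^2}$. The theorem does not assume that $\delta$ is small, since the truncation appears only in the conclusion.

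### 3.3. Two-sided estimates

**Corollary 3.3.** Let Assumption 2.1 hold. There is an absolute constant $c>0$ such that (2) holds and
$$c\,\mathbb E[\|\delta\|^2\wedge1]-o(1)\ \le\ \mathsf D_{\rm H}\ \le\ 16\,\mathbb E[\|\delta\|^2\wedge1].$$
The $o(1)$ terms tend to zero with $\sigma$, uniformly over surrogates. For any family $\widetilde{\mathcal G}_\sigma$, as $\sigma\to0$:

1. $\mathsf D_{\rm H}\to0$ if and only if $\|\mathcal G-\widetilde{\mathcal G}_\sigma\|/\sigma\to0$ in prior probability.
2. If $\mathsf D_{\rm f}$ stays bounded, then $\|\mathcal G-\widetilde{\mathcal G}_\sigma\|/\sigma$ stays bounded in prior probability.

With $N$ repeated observations, even a bounded forward KL error therefore requires surrogate error $O(N^{-1/2})$ in prior probability. This is so for every architecture and training objective.

**Remark 1.** These results concern $\widetilde\mu^y$, the target of the transport map optimization. Suppose the trained lazy maps have average reverse KL divergence $\varepsilon_{\rm opt}$ from this target, and Hellinger error $\mathsf D_{\rm H}^{\rm map}$ from the true posterior. The triangle inequality gives $\sqrt{\mathsf D_{\rm H}}\le\sqrt{\mathsf D_{\rm H}^{\rm map}}+\sqrt{2\varepsilon_{\rm opt}}$. Thus Theorem 3.2 also constrains the computed posterior.

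### 3.4. Derivative-informed surrogates attain the upper bound

In our notation, the derivative-informed objective of [1] is $\mathbb E[\|\delta\|^2+\|D\delta\|_{\rm HS}^2]$.

**Theorem 3.4 (Exact error at bounded derivative-informed loss).** Let Assumption 2.2 hold. Suppose that $\widetilde{\mathcal G}_\sigma\in H^1_\mu$ and that $\mathbb E[\|\delta\|^2+\|D\delta\|_{\rm HS}^2]$ stays bounded as $\sigma\to0$. Then
$$\mathsf D_{\rm f}=\tfrac12\mathbb E\|\delta\|^2+o(1).$$

Corollary 3.3 and Theorem 3.4 are proved in Appendix D. At a given mean squared error, these surrogates have asymptotically the largest possible forward KL error. Jacobian training can still lower the mean squared error and help the transport map optimization, as observed in [1]. In this regime, however, its only leading-order effect on $\mathsf D_{\rm f}$ is through the mean squared error.

## 4. Examples

The first two examples work for every BIP that satisfies Assumption 2.1. Their surrogates are functions of $\mathcal G$, so they are ridge functions whenever $\mathcal G$ is one. They establish sharpness and are not meant as algorithms. The proofs for this section are in Appendix E.

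### 4.1. Example I: Rounding one observable

**Proposition 4.1.** Let $L\ge2$. Obtain $\widetilde X$ from $X$ by rounding the first coordinate to the nearest multiple of $L$. Under Assumption 2.1, as $\sigma\to0$, the law of $\|\delta\|$ tends to the uniform law on $[0,L/2]$, and
$$\tfrac12\mathbb E\|\delta\|^2\to L^2/24,\qquad\limsup_{\sigma\to0}\mathsf D_{\rm f}\le\log L+1 .$$

For this surrogate, Theorem 3.1 with $a=L$ gives $\liminf\mathsf D_{\rm f}\ge\log(L/d)-O(1)$. The coefficient of the logarithm in that theorem is therefore optimal.

### 4.2. Example II: Oscillation on the scale of the noise

**Proposition 4.2.** Let $\widetilde X=X-\beta\sin(X_1)e_1$ with $0<\beta\le1$. Under Assumption 2.1,
$$\limsup_{\sigma\to0}\frac{\mathsf D_{\rm f}}{\frac12\mathbb E\|\delta\|^2}\le1-e^{-1}+O(\beta).$$

Taking $\Pi=I$, $\beta\le t$ and $\beta\to0$ shows that the leading constant in Theorem 3.2(2) is optimal for $\mathsf D_{\rm f}$.

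### 4.3. Example III: The nonlinear reaction–diffusion problem

The first benchmark of [1] is
$$-\nabla\cdot(e^m\nabla u)+u^3=0\quad\text{in }\Omega=(0,1)^2,$$
with $u=0$ on the bottom, $u=1$ on the top, and no flux through the sides. The observables are $\mathcal G_j(m)=\int_{B_j}u$ for balls $B_1,\dots,B_d\subset\Omega$.

**Proposition 4.3.** Let $\mu$ be a centered Gaussian measure on $C(\overline\Omega)$ whose Cameron–Martin space is dense in $L^2(\Omega)$, such as the Matérn prior of [1]. Suppose the indicators of the balls are linearly independent, as they are for disjoint balls. Then $D\mathcal G(m)$ has rank $d$ almost surely, and Assumption 2.1 holds.

## 5. Conclusion

For nondegenerate observables and small Gaussian noise, we have found how much can be gained in the step from surrogate error to posterior error on which LazyDINO rests. For uniformly small errors, the gain over $\frac12\mathbb E\|\delta\|^2$ is at most a factor $e/(e-1)\approx1.58$. For large errors, the square can become a logarithm, but nothing of smaller order. Both extremes are attained. Under Assumption 2.2, surrogates with bounded derivative-informed loss gain nothing at leading order.

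We have not addressed the separate loss in the Poincaré inequality used in [1]. We also do not claim that the remainders are small at the noise levels of its experiments. Whether the dependence on $d$ in Theorem 3.1 can be removed is left open.

## References

[1] L. Cao, J. Chen, M. Brennan, T. O'Leary-Roseberry, Y. Marzouk, O. Ghattas, LazyDINO: Fast, scalable, and efficiently amortized Bayesian inversion via structure-exploiting and surrogate-driven measure transport, arXiv:2411.12726; J. Mach. Learn. Res. 27 (2026). Numbering follows the November 2024 version.

[2] M. Brennan, D. Bigoni, O. Zahm, A. Spantini, Y. Marzouk, Greedy inference with structure-exploiting lazy maps, NeurIPS (2020).

[3] T. O'Leary-Roseberry, P. Chen, U. Villa, O. Ghattas, Derivative-informed neural operator: An efficient framework for high-dimensional parametric derivative learning, J. Comput. Phys. 496 (2024).

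[4] T. Cui, O. Zahm, Data-free likelihood-informed dimension reduction of Bayesian inverse problems, Inverse Problems 37 (2021).

[5] O. Zahm, P. Constantine, C. Prieur, Y. Marzouk, Gradient-based dimension reduction of multivariate vector-valued functions, SIAM J. Sci. Comput. 42 (2020).

[6] Y. Marzouk, D. Xiu, A stochastic collocation approach to Bayesian inference in inverse problems, Commun. Comput. Phys. 6 (2009).

[7] A. M. Stuart, Inverse problems: A Bayesian perspective, Acta Numerica 19 (2010).

[8] B. Sprungk, On the local Lipschitz stability of Bayesian inverse problems, Inverse Problems 36 (2020).

[9] N. Cvetković, H. C. Lie, Upper and lower bounds for local Lipschitz stability of Bayesian posteriors, arXiv:2505.23541 (2025).

[10] F. Schneider, T. Helin, Optimal approximation error approach in Bayesian inverse problems, arXiv:2610.38434 (2026).

[11] L. C. Evans, W. Gangbo, Differential equations methods for the Monge–Kantorovich mass transfer problem, Mem. Amer. Math. Soc. 137 (1999).

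[12] R. J. McCann, A convexity principle for interacting gases, Adv. Math. 128 (1997).

[13] I. J. Schoenberg, Metric spaces and positive definite functions, Trans. Amer. Math. Soc. 44 (1938).

[14] N. Bouleau, F. Hirsch, Dirichlet Forms and Analysis on Wiener Space, de Gruyter (1991).

[15] D. E. Alexandrova, V. I. Bogachev, A. Yu. Pilipenko, On the convergence of induced measures in variation, Sb. Math. 190 (1999).

[16] L. Gross, Logarithmic Sobolev inequalities, Amer. J. Math. 97 (1975).

## Appendix A. The log-density ratio and the remainders

Let $f=\log(\gamma/\widetilde\gamma)$. Both densities are bounded above, and are bounded below by a positive multiple of $e^{-\|y\|^2}$. Hence $|f(y)|\le C(1+\|y\|^2)$. By Bayes' rule,
$$\Lambda:=\log\frac{\mathrm d\mu^Y}{\mathrm d\widetilde\mu^Y}(m)=\ell-f(Y),\qquad\ell:=\delta\cdot(Y-X)+\tfrac12\|\delta\|^2,\qquad\mathbb E[e^{-\Lambda}\mid Y]=1.$$
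Each of the three errors therefore equals $\mathbb E\psi(\Lambda)$, with
$$\psi_{\rm f}(u)=u-1+e^{-u},\qquad\psi_{\rm r}(u)=1-(1+u)e^{-u},\qquad\psi_{\rm H}(u)=2(1-e^{-u/2})^2 .$$
In each case $\psi(0)=0$, the derivative $\psi'(u)$ has the sign of $u$, and $|\psi'(u)|\ge|u|e^{-|u|}$. It follows that
$$\mathbb E[\Lambda^2\wedge\alpha^2]\le2e^{\alpha}\,\mathsf D\qquad\text{for all }\alpha>0.\tag{A.1}$$

To prove (3), write $\rho(x)=\sigma^d\rho_0(\sigma x)$, where $\rho_0$ does not depend on $\sigma$. Let $q^0$ be a continuous, compactly supported probability density. Choosing $q=\sigma^dq^0(\sigma\,\cdot)$ gives
$$\omega_a\le\|\rho_0-q^0\|_{L^1}+\int\Big(q^0(x)-\min_{\|v\|\le a\sigma}q^0(x+v)\Big)\mathrm dx .$$
The integral vanishes as $a\sigma\to0$, and the first term can be made arbitrarily small.

Next, $\eta_\Pi^2=\mathbb E_V\|\sqrt{\rho_0}(\cdot+\sigma V)-\sqrt{\rho_0}\|_{L^2}^2$, which tends to zero by continuity of translations. If $\sqrt{\rho_0}\in H^1(\mathbb R^d)$, it is at most $2\sigma^2\int\|\Pi\nabla\sqrt{\rho_0}\|^2=\frac12\sigma^2\operatorname{Tr}(\Pi J)$.

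## Appendix B. Proof of Theorem 3.1

Define
$$F(x)=\mathbb Ef(x+Z),\qquad H(z)=\int\varphi(y-z)e^{f(y)}\,\mathrm dy .$$
The function $F$ is finite and continuous. The function $H$ is lower semicontinuous by Fatou's lemma, and $\mathbb EH(\widetilde X)=\int\widetilde\gamma e^f=1$.

**Lemma B.1.** For all $x,z\in\mathbb R^d$ and every unit vector $n$,
$$e^{F(x)-\|x-z\|^2/2}\le H(z),\qquad\int_{\mathbb R}e^{F(z+sn)-s^2/2}\,\mathrm ds\le\sqrt{2\pi e}\,H(z).$$

*Proof.* We have $H(z)=\mathbb E\exp\big(f(x+Z)-(x-z)\cdot Z-\frac12\|x-z\|^2\big)$. Jensen's inequality gives the first claim.

For the second, write $Z=\zeta n+Z_\perp$ with $Z_\perp\perp n$. Then
$$F(z+sn)-\tfrac12s^2=\tfrac12+\mathbb E\big[f(z+(s+\zeta)n+Z_\perp)-\tfrac12(s+\zeta)^2\big].$$
By Jensen's inequality and the substitution $u=s+\zeta$, the integral is at most
$$e^{1/2}\,\mathbb E\int e^{f(z+un+Z_\perp)-u^2/2}\,\mathrm du=\sqrt{2\pi e}\,H(z).\qquad\square$$

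The next lemma turns the bound along lines into a bound over $\mathbb R^d$.

**Lemma B.2.** Let $K\ge2$, let $S_K=\{H\le K\}$, and let $r=r_K=\operatorname{dist}(\cdot,S_K)$. For every continuous probability density $q$,
$$\int_{\{r\ge2\}}(r\wedge a)\,e^{F-r^2/2}\,q_a\,\mathrm dx\ \le\ 4d\sqrt{2\pi e}\,K\int_{\{r\ge1\}}q\,\mathrm dx .$$

*Proof.* The set $S_K$ is closed, and it is nonempty because $\mathbb EH(\widetilde X)=1$. Let $z(x)$ be a Borel choice of nearest point in $S_K$. Where $r(x)>0$, put $n(x)=(x-z(x))/r(x)$ and $w(x)=(r(x)\wedge a)\,n(x)$.

Let $\mathfrak h(v)=\int_0^{\|v\|}(s\wedge a)\,\mathrm ds$. Its gradient is the projection onto the ball of radius $a$, so it is 1-Lipschitz, and $w(x)=\nabla\mathfrak h(x-z(x))$. Hence
$$\mathfrak h(x'-z(x'))\le\mathfrak h(x'-z(x))\le\mathfrak h(x-z(x))+w(x)\cdot(x'-x)+\tfrac12\|x'-x\|^2 .$$
Adding the same inequality with $x$ and $x'$ exchanged gives
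$$(w(x)-w(x'))\cdot(x-x')\le\|x-x'\|^2.$$

For $0<t\le1/(2d)$, define $T_tx=x-tw(x)$ on $U=\{r\ge2\}$. The last inequality gives $\|T_tx-T_tx'\|\ge(1-t)\|x-x'\|$. So $T_t$ is injective, and its inverse multiplies volumes by at most $(1-t)^{-d}\le2$. Also $q_a(x)\le q(T_tx)$. Put $g=(r\wedge a)e^{F-r^2/2}$. Changing variables and averaging over $t$, we obtain
$$\int_Ug\,q_a\,\mathrm dx\le4d\int q(y)\int_0^{1/(2d)}\mathbf 1_{\{y\in T_tU\}}\,g(T_t^{-1}y)\,\mathrm dt\,\mathrm dy.\tag{B.1}$$

Fix $y$, and suppose that $y=T_tx$ with $x\in U$. Then $y$ lies strictly between $z(x)$ and $x$. Consequently $z(x)$ is the unique nearest point to $y$, and $r(y)\ge r(x)/2\ge1$. With $s=r(x)$, we have
$$x=z(y)+s\,n(y),\qquad t=\frac{s-r(y)}{s\wedge a}.$$
Thus all preimages of $y$ lie on one ray. The expression for $t$ is strictly increasing in $s>r(y)$, with derivative at most $1/(s\wedge a)$. The inner integral in (B.1) is therefore at most
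$$\mathbf 1_{\{r(y)\ge1\}}\int_{\mathbb R} e^{F(z(y)+sn(y))-s^2/2}\,\mathrm ds\le\sqrt{2\pi e}\,K\,\mathbf 1_{\{r(y)\ge1\}},$$
by Lemma B.1. $\square$

*Proof of Theorem 3.1.* Write $\widetilde H=H(\widetilde X)=\mathbb E[e^{-\Lambda}\mid m]$, and define
$$\lambda=\mathbb E[\Lambda\mid m]=\tfrac12\|\delta\|^2-F(X),\qquad\Psi=\lambda+\widetilde H-1 .$$
Then $\mathbb E\Psi=\mathsf D_{\rm f}$. Lemma B.1 gives $\Psi\ge\widetilde H-1-\log\widetilde H\ge0$. Let
$$\mathcal A=\{\|\delta\|\ge1\},\qquad p_1=\mathbb P(\mathcal A),\qquad p_2=\mathbb P(\mathcal A^c\cap\{\widetilde H>2\}).$$
Since $1-\log2>0.3$,
$$0.3\,p_2\le\mathbb E[\Psi\mathbf 1_{\mathcal A^c}].\tag{B.2}$$

Fix $q$ and put $\omega=\int(\rho-q_a)_+$. Let $\mathbb E_-$ denote expectation with the additional weight $1\wedge(q_a/\rho)(X)$. This weight removes mass $\omega$.

If $r_2(X)\ge1$, then $\|\delta\|\ge1$ or $\widetilde H>2$. Moreover $r_K\le r_2$ for $K\ge2$, and $\int(q-\rho)_+=\int(\rho-q)_+\le\omega$. Therefore
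$$\int_{\{r_K\ge1\}}q\,\mathrm dx\le p_1+p_2+\omega.\tag{B.3}$$

Let $\mathcal L=\log(1+(\|\delta\|\wedge a)/d)$. On $\{\widetilde H\le K\}$ we have $\widetilde X\in S_K$. Hence $u:=\|\delta\|-r\ge0$, where $r=r_K(X)$. We use the inequalities
$$\|\delta\|^2\ge r^2+u^2,\qquad\|\delta\|\wedge a\le(r\wedge a)+u,\qquad ue^{-u^2/2}\le1.$$
Together with $e^{F(X)-r^2/2}\le K$, which follows from Lemma B.1, they give
$$d\,e^{\mathcal L-\lambda}\le e^{F(X)-r^2/2}\big(d+1+(r\wedge a)\big)\le K(d+3)+(r\wedge a)\,e^{F(X)-r^2/2}\,\mathbf 1_{\{r\ge2\}} .$$
Apply Lemma B.2 and (B.3). Since $4+4\sqrt{2\pi e}<21$,
$$\mathbb E_-\big[e^{\mathcal L-\lambda}\mathbf 1_{\mathcal A}\mathbf 1_{\{\widetilde H\le K\}}\big]\le21K(p_1+p_2+\omega).$$
Multiply by $2K^{-3}$ and integrate over $K\ge2$. With $v=e^{\mathcal L-\lambda}/(2\vee\widetilde H)^2$, the result is
$$\mathbb E_-[v\mathbf 1_{\mathcal A}]\le21(p_1+p_2+\omega).$$

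Now $\log v\le v/70+\log70-1$ and $2\log(2\vee\widetilde H)\le\widetilde H+\log4$. Hence
$$\mathcal L=\lambda+\log v+2\log(2\vee\widetilde H)\le\Psi+\log280+v/70 .$$
Integrating over $\mathcal A$ and using (B.2), we get
$$\mathbb E_-[\mathcal L\mathbf 1_{\mathcal A}]\le\mathbb E[\Psi\mathbf 1_{\mathcal A}]+p_1\log280+0.3(p_1+p_2+\omega)\le\mathsf D_{\rm f}+6p_1+\omega .$$
Restoring the removed mass adds at most $\omega\log(1+a/d)$. Taking the infimum over $q$ completes the proof. $\square$

## Appendix C. Proof of Theorem 3.2

We compare two parameters at the same data, so that the unknown function $f$ cancels.

Let $\mu_x$ be the conditional law of $m$ given $X=x$. Modify $\rho$ on a null set so that $X=x$ holds $\mu_x$-almost surely whenever $\rho(x)>0$. With $x'=x+V$, define the measures
$$\mathbb L=\mathrm dx\;\mathcal N(0,2\Pi)(\mathrm dV)\;\mu_x(\mathrm dm)\;\mu_{x'}(\mathrm dm'),\qquad\mathbb M=\big(\rho(x)\wedge\rho(x')\big)\,\mathbb L .$$
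Both are invariant under exchanging $(x,m)$ and $(x',m')$, and $\mathbb M$ has mass at most one. Primes denote evaluation at $(x',m')$. We write $\|\cdot\|_{\mathbb L}$ and $\|\cdot\|_{\mathbb M}$ for the $L^2$ norms. Set
$$A=\tfrac12(\delta+\delta')\cdot V+\tfrac12\big(\|\delta\|^2-\|\delta'\|^2\big),\qquad R=\big(\tfrac12\|\delta-\delta'\|^2+A^2\big)^{1/2} .$$

**Lemma C.1.** For all $\alpha,\tau>0$, we have $\|R\wedge\tau\|_{\mathbb M}^2\le4e^\alpha(1+3\tau^2/\alpha^2)\,\mathsf D$.

*Proof.* Adjoin an independent $W\sim\mathcal N(0,I-\Pi/2)$, and put $y=(x+x')/2+W$. Comparing covariances shows that
$$(y-x,\;y-x')=(Z_0+Z_1,\;Z_0+Z_1'),$$
where $Z_0\sim\mathcal N(0,I-\Pi)$ and $Z_1,Z_1'\sim\mathcal N(0,\Pi)$ are independent. By translation invariance we may integrate over $y$ in place of $x$. Given $(y,Z_0)$, the pairs $(x,m)$ and $(x',m')$ are then independent under $\mathbb L$, with a common law $\nu$.

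Let $k(u)=\alpha^2(1-e^{-u^2/\alpha^2})$, so that $k(u)\le u^2\wedge\alpha^2$. For a standard normal $\zeta$, the $L^2$-valued map $\chi(u)=2^{-1/2}\alpha\,e^{i\sqrt2u\zeta/\alpha}$ satisfies $k(u-u')=\|\chi(u)-\chi(u')\|^2$.

Let $\Lambda,\Lambda'$ be the log-density ratios at $(m,y)$ and $(m',y)$. The measure $\nu_c=\mathbf 1_{\{\rho(x)>c\}}\nu$ has mass at most one. Expanding the square around $\chi(0)$ therefore gives
$$\iint k(\Lambda-\Lambda')\,\mathrm d\nu_c\,\mathrm d\nu_c\le2\int k(\Lambda)\,\mathrm d\nu_c .$$
Integrate over $c>0$, which produces the weights $\rho\wedge\rho'$ on the left and $\rho$ on the right. Then integrate over $(y,Z_0)$. By (A.1),
$$\int\mathbb E_W\,k(\Lambda-\Lambda')\,\mathrm d\mathbb M\le2\,\mathbb Ek(\Lambda)\le4e^\alpha\mathsf D.\tag{C.1}$$

We have $\Lambda-\Lambda'=A+(\delta-\delta')\cdot W$. As a function of $W$, this is Gaussian with mean $A$ and variance $v\ge\frac12\|\delta-\delta'\|^2$. Thus
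$$\mathbb E_Wk(\Lambda-\Lambda')=\alpha^2\Big(1-(1+2v/\alpha^2)^{-1/2}e^{-A^2/(\alpha^2+2v)}\Big)\ge\frac{A^2+v}{1+3(A^2+v)/\alpha^2}\ge\frac{(R\wedge\tau)^2}{1+3\tau^2/\alpha^2}.$$
The first inequality holds because $\log(1+u)$ and $1-e^{-u}$ are both at least $u/(1+u)$ for $u\ge0$. Substituting in (C.1) proves the lemma. $\square$

Put $c_0=\sqrt{2(1-e^{-1})}$.

**Lemma C.2.** Let $B\in L^2(\mathrm dx\,\mu_x(\mathrm dm))$ take values in the range of $\Pi$ and have norm $N$. Then
$$\int\Big(\tfrac12\|B-B'\|^2+\tfrac14\big((B+B')\cdot V\big)^2\Big)\mathrm d\mathbb L\ge c_0^2N^2 .$$

*Proof.* Let $\overline B(x)=\int B\,\mathrm d\mu_x$, so that $\|\overline B\|_{L^2}\le N$. Expanding the squares, the left side equals
$$2N^2-\mathbb E_V\int\overline B(x)^\top\big(\Pi-\tfrac12VV^\top\big)\overline B(x+V)\,\mathrm dx .$$
The last term is a quadratic form with Fourier multiplier
$$\mathbb E_V\big[(\Pi-\tfrac12VV^\top)e^{i\xi\cdot V}\big]=2(\Pi\xi)(\Pi\xi)^\top e^{-\|\Pi\xi\|^2}.$$
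This matrix has norm at most $2/e$. Plancherel's theorem gives the claim. $\square$

*Proof of Theorem 3.2.* Fix $s>0$ and $K\ge2$. Let $\kappa=1\vee(\|\delta\|/s)$ and $b=\delta/\kappa$. Thus $b$ is the projection of $\delta$ onto the ball of radius $s$, and $\mathbb E\|\Pi b\|^2=N_s^2$. Let $h$ be the projection of $\mathbb R$ onto $[-Ks,Ks]$. Define
$$\Xi=\Big(\frac{\Pi(b-b')}{\sqrt2},\ \frac{h(b\cdot V)+h(b'\cdot V)}2\Big),\qquad\theta_s=1-\frac{\kappa\wedge\kappa'}{\kappa\vee\kappa'} .$$

*Step 1: a lower bound on $\Xi$.* Apply Lemma C.2 to $B=\sqrt\rho\,\Pi b$. It says that the vector $\big((B-B')/\sqrt2,\ (B+B')\cdot V/2\big)$ has $\mathbb L$-norm at least $c_0N_s$. We modify this vector twice.

First, replace $B\cdot V$ by $\sqrt\rho\,h(b\cdot V)$, and do the same for $B'\cdot V$. We have $|u-h(u)|\le u^2/(4Ks)$ and $\mathbb E_V(b\cdot V)^4\le12s^2\|\Pi b\|^2$. So the norm changes by at most $\sqrt3N_s/(2K)$.

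Second, replace the larger of the weights $\sqrt\rho,\sqrt{\rho'}$ by the smaller. The pointwise change is at most $s(\frac12+\frac14K^2)^{1/2}|\sqrt\rho-\sqrt{\rho'}|$. So the norm changes by at most $Ks\,\eta_\Pi$.

The resulting vector is $\sqrt{\rho\wedge\rho'}\;\Xi$. Hence
$$\Big(c_0-\frac{\sqrt3}{2K}\Big)N_s\le\|\Xi\|_{\mathbb M}+Ks\,\eta_\Pi.\tag{C.2}$$

*Step 2: an upper bound on $\Xi$.* By symmetry, suppose that $\kappa\ge\kappa'$. Since $\|\delta\|+\|\delta'\|\le2\kappa s$,
$$|b\cdot V+(1-\theta_s)\,b'\cdot V|=\frac{|(\delta+\delta')\cdot V|}{\kappa}\le2|A|+2s\|\delta-\delta'\| .$$
The function $h$ is odd and 1-Lipschitz, and $|h(u)-h((1-\theta_s)u)|\le Ks\theta_s$. The second component of $\Xi$ is therefore at most $|A|+s\|\delta-\delta'\|+Ks\theta_s/2$ in absolute value. Since $\|b-b'\|\le\|\delta-\delta'\|$, it follows that
$$\|\Xi\|\le(1+\sqrt2s)R+Ks\theta_s/2.$$
We also have $\|\Xi\|\le s\sqrt{2+K^2}$. So for $\tau\ge s\sqrt{2+K^2}$ we may replace $R$ by $R\wedge\tau$. Then (C.2) gives
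$$\Big(c_0-\frac{\sqrt3}{2K}\Big)N_s\le(1+\sqrt2s)\|R\wedge\tau\|_{\mathbb M}+\frac K2\|s\theta_s\|_{\mathbb M}+Ks\,\eta_\Pi.\tag{C.3}$$

*Step 3: part 1.* Take $s=t\le1$, $K=2$ and $\tau=\sqrt6$. We have $s\theta_s\le s\wedge\|\delta-\delta'\|\le\sqrt2\,(R\wedge\tau)$. Lemma C.1 with $\alpha=2$ gives $\|R\wedge\tau\|_{\mathbb M}\le e\sqrt{22\,\mathsf D}$. Since $c_0-\sqrt3/4>0.69$ and $(1+2\sqrt2)e\sqrt{22}<48.9$, inequality (C.3) yields part 1.

*Step 4: part 2.* We choose $s$ so that the term containing $\theta_s$ is negligible. Suppose that $u=\|\delta\|\ge u'=\|\delta'\|$. Then $\theta_s=0$ for $s\ge u$, and $\theta_s\le1-u'/u$ for $s<u$. Therefore
$$\int_0^\tau(s\theta_s)^2\,\frac{\mathrm ds}s\le\tfrac12\big((u-u')\wedge\tau\big)^2\le(R\wedge\tau)^2.\tag{C.4}$$
Take $\tau=1/K$ and $t\le e^{-K^4}/(2K^2)$. The interval $[t,e^{K^4}t]$ lies in $(0,\tau)$ and has measure $K^4$ with respect to $\mathrm ds/s$. Integrating (C.4) against $\mathbb M$, we find an $s$ in this interval with
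$$\|s\theta_s\|_{\mathbb M}\le K^{-2}\|R\wedge\tau\|_{\mathbb M}.$$
This $s$ satisfies $s\sqrt{2+K^2}\le\tau$ and $\sqrt2s\le1/(2K)$, and $N_s\ge N_t$.

Lemma C.1 with $\alpha=K^{-2/3}$ gives $\|R\wedge\tau\|_{\mathbb M}\le2e^{2\alpha}\sqrt{\mathsf D}$. By (C.3),
$$\Big(c_0-\frac1K\Big)N_t\le2\Big(1+\frac1K\Big)e^{2K^{-2/3}}\sqrt{\mathsf D}+Ke^{K^4}\,t\,\eta_\Pi .$$
Since $2/c_0=\sqrt{2/(1-e^{-1})}$, choosing $K$ large in terms of $\varepsilon$ proves part 2. $\square$

## Appendix D. Proofs of Corollary 3.3 and Theorem 3.4

*Proof of Corollary 3.3.* Theorem 3.2(1) with $\Pi=I$ and $t=1$ gives
$$\mathbb E[\|\delta\|^2\wedge1]\le2\cdot71^2\,\mathsf D+18\eta_I^2.\tag{D.1}$$
This proves the lower bound on $\mathsf D_{\rm H}$.

We have $\log(1+u^2)\le u^2$ for $u<1$, and $\log(1+u^2)\le2\log(1+u/d)+2\log d$ for $u\ge1$. Theorem 3.1 and (3) then give
$$\mathbb E\log(1+\|\delta\|^2\wedge a^2)\le2\mathsf D_{\rm f}+(12+2\log d)\,\mathbb E[\|\delta\|^2\wedge1]+o(1).$$
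Together with (D.1) and (1), this proves (2).

For the upper bound on $\mathsf D_{\rm H}$, let $\mathsf h$ be the $L^2$ distance between square roots of densities. Let $P$ and $\widetilde P$ be the joint laws of parameter and data in the two models, and let $Q=\gamma(y)\,\mathrm dy\,\widetilde\mu^y(\mathrm dm)$. Then $\mathsf h(\widetilde P,Q)=\mathsf h(\widetilde\gamma,\gamma)\le\mathsf h(\widetilde P,P)$. By the triangle inequality,
$$\mathsf D_{\rm H}=2\mathsf h(P,Q)^2\le8\mathsf h(P,\widetilde P)^2=16\,\mathbb E\big[1-e^{-\|\delta\|^2/8}\big]\le16\,\mathbb E[\|\delta\|^2\wedge1].$$

Statement 1 follows from the two Hellinger bounds. Statement 2 follows from Theorem 3.1, which gives, for each fixed $a\ge1$,
$$\limsup_{\sigma\to0}\mathbb P(\|\delta\|\ge a)\le\frac{6+\limsup_{\sigma\to0}\mathsf D_{\rm f}}{\log(1+a/d)}.\qquad\square$$

*Proof of Theorem 3.4.* Let $C^2$ bound the loss. By (1), it suffices to show that $\mathbb Ef(Y)=\mathcal D_{\rm KL}(\gamma\|\widetilde\gamma)\to0$.

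*Step 1: the total variation distance between $\gamma$ and $\widetilde\gamma$ tends to zero.* Let $(\xi_j)$ be the independent standard Gaussian coordinates of $m$. Fix an integer $k$ and a mesh size $h>0$. Let $\mathcal F$ be the $\sigma$-algebra generated by $(\lfloor\xi_j/h\rfloor)_{j\le k}$ and $(\xi_j)_{j>k}$. Put $\bar\delta=\mathbb E[\delta\mid\mathcal F]$.

A unimodal density $w$ on an interval of length $h$ has Poincaré constant at most $h^2$. Indeed, if $W$ is its distribution function, Cauchy–Schwarz gives $\operatorname{Var}g\le h\int(g')^2W(1-W)$, and unimodality gives $W(1-W)\le hw$. Tensorizing on each cell, we obtain $\mathbb E\|\delta-\bar\delta\|^2\le h^2C^2$. Hence the laws of $X-\delta+Z$ and $X-\bar\delta+Z$ differ by at most $Ch$ in total variation.

Let $\mathcal A_k$ be the event that the first $k$ partial derivatives of $\mathcal G$ span $\mathbb R^d$. The conditional law of $\sigma X=\Gamma^{-1/2}\mathcal G(m)$ given $\mathcal F$ does not depend on $\sigma$. The part of this law contributed by $\mathcal A_k$ is almost surely absolutely continuous, by the Bouleau–Hirsch theorem in the first $k$ coordinates.

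Subtracting $\sigma\bar\delta$ translates this conditional law, and $\mathbb P(\|\sigma\bar\delta\|>\sqrt\sigma)\le C^2\sigma$. Continuity of translations in $L^1$ and dominated convergence give
$$\limsup_{\sigma\to0}\mathrm{TV}(\gamma,\widetilde\gamma)\le Ch+\mathbb P(\mathcal A_k^c).$$
Now let $h\to0$ and increase $k$. By Assumption 2.2, $\mathbb P(\mathcal A_k^c)\to0$.

*Step 2: uniform integrability.* Since $\mathbb E|e^{-f(Y)}-1|=\int|\widetilde\gamma-\gamma|\to0$, we have $f(Y)\to0$ in probability. Jensen's inequality gives
$$f(Y)=-\log\mathbb E[e^{-\ell}\mid Y]\le\mathbb E[\ell\mid Y].$$
The Gaussian logarithmic Sobolev inequality [16] gives $\operatorname{Ent}_\mu(\|\delta\|^2)\le2\,\mathbb E\|D\delta\|_{\rm HS}^2\le2C^2$. So the family $\|\delta\|^2$ is uniformly integrable. The same then holds for $\ell=\delta\cdot Z+\frac12\|\delta\|^2$, for $\mathbb E[\ell\mid Y]$, and for $f(Y)_+$. Thus $0\le\mathbb Ef(Y)\le\mathbb Ef(Y)_+\to0$. $\square$

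## Appendix E. Proofs for the examples

By the Riemann–Lebesgue lemma, $X_1$ modulo any fixed $L>0$ converges in law to the uniform distribution as $\sigma\to0$. The same holds for $Y_1$. In the first two proofs we bound $\mathcal D_{\rm KL}(\gamma\|\widetilde\gamma)$ from below by reducing the first data coordinate modulo $L$. This uses the data processing inequality and the joint weak lower semicontinuity of the KL divergence.

Let $\vartheta_L(y)=\sum_{j\in\mathbb Z}\varphi(y+jL)$ be the wrapped Gaussian density.

*Proof of Proposition 4.1.* The statements about $\|\delta\|$ follow from the convergence just noted. Under $\widetilde\gamma$, the first coordinate modulo $L$ has density $\vartheta_L$. For $|y|\le L/2$ and $L\ge2$,
$$\vartheta_L(y)\le2\varphi(y)\sum_{j\ge0}e^{-j^2L^2/2}\le3\varphi(y).$$
Consequently,
$$\liminf_{\sigma\to0}\mathcal D_{\rm KL}(\gamma\|\widetilde\gamma)\ge-\frac1L\int_{-L/2}^{L/2}\log\big(3L\varphi(y)\big)\,\mathrm dy=\frac{L^2}{24}-\log\frac{3L}{\sqrt{2\pi}} .$$
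Substituting in (1) proves the claim. $\square$

*Proof of Proposition 4.2.* Take $L=2\pi$, and let $U$ be uniform on the circle. We have $\frac12\mathbb E\|\delta\|^2\to\beta^2/4$. Under $\widetilde\gamma$, the first coordinate modulo $2\pi$ converges in law to the distribution with density
$$\mathbb E\,\vartheta_{2\pi}(y-U+\beta\sin U)=\frac{1+g(y)}{2\pi},\qquad g(y)=\beta e^{-1/2}\cos y+O(\beta^2).$$
The expansion is uniform in $y$. It follows from Taylor's theorem and the identity $\varphi'*\sin=e^{-1/2}\cos$. Since $g$ has mean zero,
$$\liminf_{\sigma\to0}\mathcal D_{\rm KL}(\gamma\|\widetilde\gamma)\ge\mathbb E\big[g(U)-\log(1+g(U))\big]=\frac{\beta^2}{4e}+O(\beta^3).$$
Substituting in (1) proves the claim. $\square$

*Proof of Proposition 4.3.* Write $(s_1,s_2)$ for the spatial coordinates. Let $\mathscr V\subset H^1(\Omega)$ consist of the functions that vanish on the top and bottom. For $u=s_2+v$, the PDE residual is a real analytic map of $(m,v)$ from $C(\overline\Omega)\times\mathscr V$ to $\mathscr V^*$. It is strongly monotone in $v$, so it has a unique zero for each $m$. Its derivative in $v$ is coercive. By the analytic implicit function theorem, $\mathcal G$ is real analytic on $C(\overline\Omega)$.

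At $m=0$, the solution depends only on $s_2$ and satisfies $u''=u^3$ with $u(0)=0$ and $u(1)=1$. Uniqueness for the initial value problem forces $u'(0)\ne0$. Since $(u')^2=u'(0)^2+u^4/2$, the derivative $u'$ never vanishes.

For $c\in\mathbb R^d$, let $p\in\mathscr V$ solve the adjoint equation
$$\int_\Omega\big(\nabla p\cdot\nabla v+3u^2pv\big)=\sum_jc_j\int_{B_j}v\qquad\text{for all }v\in\mathscr V .$$
Then $c\cdot D\mathcal G(0)h=-\int_\Omega h\,u'\,\partial_{s_2}p$. If this vanishes for all Cameron–Martin directions $h$, then $\partial_{s_2}p=0$ by density. The boundary condition gives $p=0$, and linear independence of the indicators gives $c=0$. So there are Cameron–Martin directions $h_1,\dots,h_d$ for which the analytic function
$$\Delta(m)=\det\big[D\mathcal G(m)h_1,\dots,D\mathcal G(m)h_d\big]$$
is nonzero at $m=0$.

Fix all but finitely many Gaussian coordinates of $m$. In the remaining coordinates, $\Delta$ either vanishes identically or is nonzero almost everywhere. Thus $\{\Delta=0\}$ is a tail event up to null sets, and it has probability zero or one. It misses a ball about the origin, and every such ball has positive measure. Its probability is therefore zero.

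Finally, condition on the Gaussian component complementary to $\operatorname{span}\{h_1,\dots,h_d\}$. On almost every resulting $d$-dimensional slice, $\mathcal G$ is a smooth map whose Jacobian is invertible almost everywhere. The inverse function theorem shows that its conditional law is absolutely continuous. Hence Assumption 2.1 holds. $\square$
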